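\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mult}{\operatorname{Mult}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\dr}{d_{\mathbf r}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Certified tails of the discrete total variation and other local convex
statistics in time polylogarithmic in the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The null law of the discrete total variation (DTV) of a histogram with $n$ cells and $N$
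observations is known to be computable at a cost polynomial in $n$, $N$ and the denominator
$L$ of the null. We show that certified tail probabilities need only a polylogarithmic
dependence on $N$. The tool is a thinning theorem: restricted to a coarse sublattice and
rescaled, a multinomial law keeps the probability of the complement of every convex set, up to
a small relative error and a small absolute term. Consider a rational null with positive cells
and a convex statistic that is a sum of efficiently computable, rational-valued functions of
boundedly many consecutive cells, such as the DTV or Pearson's $X^2$. We compute
deterministically an upper bound for the $p$-value, with relative error $\varepsilon$, in time
polynomial in $n$, $\log N$, $\log L$, $1/\varepsilon$ and $\log(1/p)$. The expected counts
may be arbitrarily small. The same holds for $X^2$ on contingency tables with given margins and
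a fixed number of rows. The likelihood-ratio and Fisher tests are covered up to a tolerance for
ties. For the centered DTV, a second algorithm gives $b$ binary places of any tail in time
polynomial in $L$, $\log N$ and $b$. We also prove lower bounds. With $L$ in binary, the exact
tail of the DTV is $\#\mathrm P$-hard even for $N\le n$, which answers a question of Bani\'c
and Elezovi\'c. The dependence on $\log(1/p)$ in the first algorithm cannot be removed unless
$\mathrm P=\mathrm{NP}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X\sim\Mult(N;\mathbf r)$ count $N$ observations in $n\ge2$ ordered cells. We take
$r_i=q_i/L$ with positive integers $q_i$ and $L=\sum_iq_i$, and we write $\lambda_i=Nr_i$ for
the expected counts. The discrete total variation (DTV) and its centered form are
\[
	d=\sum_{i=1}^{n-1}|X_{i+1}-X_i|,\qquad
	\dr=\sum_{i=1}^{n-1}\bigl|(X_{i+1}-\lambda_{i+1})-(X_i-\lambda_i)\bigr| .
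\]
The statistic $V=L\dr$ is an integer, and $\dr=d$ under the uniform null. For any statistic
$T$, the $p$-value of an observed value $c$ is $p=\Pr(T\ge c)$. All algorithms below are
deterministic, time means bit operations, and logarithms are natural.

These statistics define the comb test of Bani\'c and Elezovi\'c~\cite{ct,gct}. In~\cite{be} the
same authors compute the law of $\dr$ with $O(nLN^3)$ arithmetic operations. They also show
that moment-based approximations can miss the level badly, and they advise an exact or
certified tail whenever the level matters. This advice can be followed only for moderate $N$
and $L$. Their Open Problem~4 asks for an approximation with a certified one-sided error, and
their Open Problem~5 asks whether the exact tail or critical value can be found in time
polynomial in $n$, $N$ and $\log L$.

Behind both problems is a question about exact tests in general. A histogram and its null are
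written with $O(n\log(NL))$ bits. Can a $p$-value be certified in time polynomial in this
length, when the expected counts may be of very different sizes? We show that it can, for the
DTV and for the classical decomposable statistics, provided that time is also allowed to be
polynomial in $1/\varepsilon$ and $\log(1/p)$, where $\varepsilon$ is the relative error. For
statistics with irrational values we allow a tolerance for ties.

\paragraph{Cost of a DTV tail.}
The table concerns $\Pr(\dr\ge c)$ with absolute error $\varepsilon$. The dependence on $N$ can
always be polylogarithmic. The dependence on either $L$ or $1/\varepsilon$ can be
polylogarithmic as well, but not on both.
\begin{center}\small
\begin{tabular}{ll}
\toprule
time polynomial in & status\\
\midrule
$n,\ N,\ L$ (exact value) & known~\cite{gct,be}\\
$n,\ \log N,\ \log L,\ 1/\varepsilon$ & Theorem~\ref{thm:main}\\
$n,\ \log N,\ L,\ \log(1/\varepsilon)$ & Theorem~\ref{thm:digits}\\
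$n,\ N,\ \log L,\ \log(1/\varepsilon)$ & impossible unless $\mathrm{FP}=\#\mathrm P$ (Theorem~\ref{thm:sharpP})\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Relation to the literature.}
The computation of exact multinomial tests goes back at least to~\cite{ggm}. Transform methods
are developed in~\cite{bop,kn}, and Keich and Nagarajan~\cite{kn} enclose the $p$-value by
rounding the statistic to a lattice. For contingency tables the standard method is the network
algorithm~\cite{mp}. For fixed $n$, $\mathbf r$ and $p$, Resin~\cite{resin} needs
$O(N^{(n-1)/2})$ operations. Abraham~\cite{abraham} recently lowered this to
$O(N^{\lceil n/2\rceil/2}\log N)$ for decomposable statistics, with corresponding bounds for
tables and with certified intervals for larger problems. To our knowledge, no earlier method
certifies these $p$-values at a cost polynomial in both $n$ and $\log N$.

The closest work on approximate counting concerns the knapsack problem. Gopalan, Klivans and
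Meka~\cite{gkm} and \v Stefankovi\v c, Vempala and Vigoda~\cite{svv} store a tail function by
the points at which it changes by a fixed factor, and Lemma~\ref{lem:merge} is a version of
their device. Applied directly to the recurrence of~\cite{be}, it replaces $L$ by $\log L$ but
leaves a power of $N$, because the counts remain in the state. Ranges written in binary are
treated in~\cite{dyer,gkm} for integer knapsacks and for tables with a fixed number of rows;
there the constraints are linear and all solutions have equal weight. Harms and
Yoshida~\cite{hy} coarsen a product measure with a small absolute error on convex sets. We need
a relative error and a measure with a prescribed total, in coordinates that stay compatible with
the order of the cells. The representation by conditioned Poisson counts is
classical~\cite{levin}. Generating functions give polylogarithmic algorithms for lattice points
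of polytopes in fixed dimension~\cite{barvinok}; in Section~\ref{sec:digits} the dimension is
not fixed. The link between $\ell_1$ large deviations and the partition problem, used in
Theorem~\ref{thm:np}, is due to Ordentlich and Weinberger~\cite{ow}.

\paragraph{Contributions.}
\begin{enumerate}
\item A thinning theorem (Theorem~\ref{thm:thin}). One sublattice reproduces the probabilities
of the complements of all convex sets at once, up to a factor $e^{\pm\delta}$ and an absolute
term $\eta$. For a multinomial law it has coordinates that take only
$O(n^2\delta^{-1}\log(nN/\eta))$ relevant values each, whatever the null.
\item For every convex statistic of fixed range with efficiently computable rational terms, a
bound $U$ with $\Pr(T\ge c)\le U(c)\le(1+\varepsilon)\Pr(T\ge c)+\eta$ for all $c$. The time is
polynomial in the binary input length, $1/\varepsilon$ and $\log(1/\eta)$
(Theorem~\ref{thm:main}). The same holds for convex sums over the columns of a table with a
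fixed number of rows (Theorem~\ref{thm:tables}). Irrational terms require a tolerance for ties.
This gives the one-sided certificate sought in Open Problem~4 of~\cite{be}, by an algorithm
rather than by a closed formula.
\item For $\dr$, a tail to $b$ binary places in time polynomial in $L$, $\log N$ and $b$
(Theorem~\ref{thm:digits}). Under the uniform null this is polynomial in $n$, $\log N$ and $b$.
\item A negative answer to both parts of Open Problem~5 of~\cite{be}, unless
$\mathrm{FP}=\#\mathrm P$. Under the strong exponential time hypothesis, the exponent $1$ of $L$
in $O(nLN^3)$ is optimal (Theorem~\ref{thm:sharpP}). For $N$ in binary, approximating $\log p$
within $N^{1-\gamma}$ is NP-hard for each fixed $\gamma\in(0,1)$ (Theorem~\ref{thm:np}).
\end{enumerate}
The polynomials in our time bounds have high degree. We have not implemented the algorithms and
make no claim about their speed on small problems.

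\paragraph{Organisation.}
The thinning theorem is proved in Section~\ref{sec:thin} and turned into an algorithm in
Section~\ref{sec:tails}. Section~\ref{sec:digits} treats high precision,
Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:open} lists open
problems.

\section{Thinning the lattice}
\label{sec:thin}

\subsection{Conditioned Poisson counts}

We work in a setting that contains both histograms and tables. Let $N\ge1$ and
$\lambda_1,\ldots,\lambda_n\in(0,N]$. Put $f_i(t)=e^{-\lambda_i}\lambda_i^t/t!$ for integers
$t\ge0$, and $f_i(t)=0$ for $t<0$. Let
\[
	\Lambda=x^0+\Z v_1+\cdots+\Z v_\ell\subset\Z^n ,
\]
where the $v_j$ are linearly independent, have entries in $\{0,\pm1\}$, and have at most four
non-zero entries each. Assume that $Z=\sum_{x\in\Lambda}\prod_if_i(x_i)$ is positive, and let
\begin{equation}\label{eq:law}
	\Pr(X=x)=Z^{-1}\prod_if_i(x_i),\qquad x\in\Lambda .
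\end{equation}
For $\Lambda=\{x:\sum_ix_i=N\}$ and $\lambda_i=Nr_i$ this is $\Mult(N;\mathbf r)$, with
\begin{equation}\label{eq:Z}
	Z=z(N),\qquad z(a):=e^{-a}a^a/a!\ge\frac1{e\sqrt a}.
\end{equation}
By Bernstein's inequality, a Poisson variable $Y$ with mean $\lambda$ satisfies
$\Pr(|Y-\lambda|\ge w)\le2\exp(-w^2/(2\lambda+2w/3))$. In particular,
\begin{equation}\label{eq:bern}
	\Pr\bigl(|Y-\lambda|\ge2\sqrt{\tau\bar\lambda}\,\bigr)\le2e^{-\tau}
	\qquad\text{if }\bar\lambda\ge\max(\lambda,\tau).
\end{equation}

\subsection{The thinning theorem}

Fix $\delta,\eta\in(0,1)$ and an integer $\tau\ge\log\bigl(16n\sqrt N/(\eta Z)\bigr)$. Define
windows and a box by
\[
	w_i=2\sqrt{\tau\max(\lambda_i,\tau)},\qquad
	W_i=\bigl[\max(0,\lfloor\lambda_i-w_i\rfloor),\,\lceil\lambda_i+w_i\rceil\bigr],\qquad
	B=W_1\times\cdots\times W_n .
\]
Let $\kappa_j$ be the smallest $\lambda_i$ over the non-zero entries of $v_j$, and put
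\begin{equation}\label{eq:steps}
	h_j=\max\Bigl\{1,\Bigl\lfloor\frac{\delta}{16\ell}\sqrt{\kappa_j/\tau}\Bigr\rfloor\Bigr\},
	\qquad \Lambda'=x^0+\Z h_1v_1+\cdots+\Z h_\ell v_\ell .
\end{equation}
The \emph{thinned measure} is $\nu(A)=h_1\cdots h_\ell\,\Pr(X\in A\cap\Lambda'\cap B)$.

\begin{theorem}[Thinning]\label{thm:thin}
For every convex set $K\subset\R^n$,
\[
	e^{-\delta}\Pr(X\notin K)-\eta\le\nu(\R^n\setminus K)\le e^{\delta}\Pr(X\notin K)+\eta .
\]
\end{theorem}

\begin{proof}
\emph{Extension of the weights.} Call cell $i$ \emph{large} if $\lambda_i\ge16\tau$. Then
$1\le w_i\le\lambda_i/2$, and for consecutive integers $t-1,t$ in $W_i$,
\[
	|\log f_i(t)-\log f_i(t-1)|=|\log(\lambda_i/t)|\le\theta_i:=2w_i/\lambda_i=4\sqrt{\tau/\lambda_i}.
\]
For a large cell put $\tilde f_i(t)=f_i(t')e^{-\theta_i|t-t'|}$, where $t'$ is the point of
$W_i$ nearest to $t$. Then $\log\tilde f_i$ is $\theta_i$-Lipschitz on all of $\Z$. For the
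other cells put $\tilde f_i=f_i$. In both cases $\tilde f_i=f_i$ on $W_i$.

By~\eqref{eq:bern}, $f_i$ has mass at most $2e^{-\tau}$ outside $W_i$. For a large cell the
two endpoints of $W_i$ together also have mass at most $2e^{-\tau}$, so $\tilde f_i$ has mass at
most $2e^{-\tau}/\theta_i$ outside $W_i$. All these masses are at most
$\zeta:=2\sqrt Ne^{-\tau}\le\eta Z/(8n)$. Let $\mu$ be the measure on $\Lambda$ with weights
$Z^{-1}\prod_i\tilde f_i(x_i)$. It agrees with the law of $X$ on $B$, and
\begin{equation}\label{eq:outside}
	\Pr(X\notin B)\le n\zeta/Z\le\eta/8,\qquad
	\mu(B^c)\le n\zeta(1+\zeta)^{n-1}/Z\le\eta/4 .
\end{equation}

\emph{One direction at a time.} Let $\Lambda_j$ consist of the points $x^0+\sum_is_iv_i$ of
$\Lambda$ with $h_i\mid s_i$ for all $i\le j$. Let $\mu_j$ be $h_1\cdots h_j$ times the
restriction of $\mu$ to $\Lambda_j$, so that $\mu_0=\mu$. We claim that, for the complement $A$
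of any convex set,
\begin{equation}\label{eq:onestep}
	e^{-\delta/\ell}\mu_{j-1}(A)\le\mu_j(A)\le e^{\delta/\ell}\mu_{j-1}(A).
\end{equation}
There is nothing to prove if $h_j=1$. If $h_j\ge2$, then $\kappa_j\ge16\tau$, so every cell
changed by $v_j$ is large. The set $\Lambda_{j-1}$ is a disjoint union of lines $x+\Z v_j$.
Along such a line, either $\mu$ vanishes or its logarithm changes by at most
$16\sqrt{\tau/\kappa_j}\le\delta/(\ell h_j)$ per step.

A convex set meets the line in an interval, possibly empty. Hence the part of the line in $A$ is
a disjoint union of at most two half-lines. A half-line splits \emph{without remainder} into
blocks of $h_j$ consecutive points. Each block contains exactly one point of $\Lambda_j$, and
$h_j$ times the weight of this point is within a factor $e^{\pm\delta/\ell}$ of the weight of
the block. Summing over blocks and lines proves~\eqref{eq:onestep}. Therefore
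\begin{equation}\label{eq:allsteps}
	e^{-\delta}\mu(A)\le\mu_\ell(A)\le e^\delta\mu(A).
\end{equation}

\emph{Return to the box.} The measure $\nu$ is the restriction of $\mu_\ell$ to $B$. Since $B$
is convex, \eqref{eq:allsteps} applies to $B^c$ and gives $\mu_\ell(B^c)\le e\eta/4$. With
$A=\R^n\setminus K$ we obtain from~\eqref{eq:outside}
\begin{align*}
	\nu(A)&\le e^\delta\mu(A)\le e^\delta\Pr(X\in A)+e\eta/4,\\
	\nu(A)&\ge e^{-\delta}\mu(A)-e\eta/4\ge e^{-\delta}\Pr(X\in A)-\eta/8-e\eta/4 .
\end{align*}
Since $1/8+e/4<1$, the theorem follows.
\end{proof}

It is essential that the bound concerns the complement of $K$. The set $K$ itself may be a thin
slab that misses $\Lambda'$. Rejection regions of convex statistics are complements of convex
sets, so this is the bound that a test needs.

\section{Certified tails}
\label{sec:tails}

The thinned measure still has exponentially many atoms in general. In this section we choose the
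basis $v_j$ so that each coordinate takes few values and the sum over all coordinates can be done
by dynamic programming.

\subsection{Merging with short lists}

Consider variables $s_1,\ldots,s_\ell$, each ranging over a listed set of at most $M$ values, and
$g$ \emph{terms}. Term $i$ depends on at most $\beta$ of the variables and supplies a dyadic
rational weight $\psi_i(s)\ge0$ and a rational value $\varphi_i(s)$. These numbers are tabulated
and have at most $P$ bits. Every variable occurs in some term. Put
\[
	F_0(c)=\sum_s\prod_i\psi_i(s)\;\mathbf 1\Bigl\{\sum_i\varphi_i(s)\ge c\Bigr\}.
\]
A variable is a \emph{boundary variable} of a group of terms if it occurs both in a term of the
group and in a term outside it.

\begin{lemma}[Merging]\label{lem:merge}
Suppose that the terms are merged two groups at a time along a given binary tree, and that every
group that arises has at most $\beta$ boundary variables. Then, for $\delta\in(0,1)$, a step
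function $F$ with $F_0\le F\le e^\delta F_0$ can be computed in time polynomial in $M^\beta$,
$g$, $P$ and $1/\delta$.
\end{lemma}

\begin{proof}
For a group $G$ and values $\sigma$ of its boundary variables, define a measure $m_{G,\sigma}$
on $\R$. Each choice of values of the other variables of $G$ contributes the mass
$\prod_{i\in G}\psi_i$ at the point $\sum_{i\in G}\varphi_i$. For a single term this measure has
at most $M^\beta$ atoms. If $G$ is formed from $G_1$ and $G_2$, then $m_{G,\sigma}$ is a sum of
at most $M^{2\beta}$ convolutions $m_{G_1,\sigma_1}*m_{G_2,\sigma_2}$. The sum is over the values
of the variables that are boundary variables of $G_1$ or $G_2$ but not of $G$. For the group of
all terms, the upper tail of the measure is $F_0$.

After each merge we shorten each measure. List its atoms from right to left, and cut the list
greedily into runs on which the upper tail is at most $1+\delta/g$ times its value at the first
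atom of the run. Move the mass of each run to its first atom. This multiplies every upper tail
by a factor in $[1,1+\delta/g]$. Inequalities between upper tails are preserved by sums and by
convolution with a non-negative measure. There are $g-1$ merges, so the final tail lies between
$F_0$ and $e^\delta F_0$.

All masses are multiples of $2^{-gP}$, and all total masses are at most $(M^\beta2^P)^g$. Hence
a shortened measure has $O(g^2\delta^{-1}(P+\beta\log M))$ atoms. Each atom lies at a sum of at
most $g$ tabulated values, so its position has $O(gP)$ bits.
\end{proof}

\subsection{Histograms}

A statistic has \emph{range} $k$ if
\[
	T(x)=\sum_{i=1}^n\varphi_i(x_i,\ldots,x_{i+k}),
\]
with indices taken modulo $n$. It is \emph{convex} if it extends to a convex function on the
simplex $\{x\ge0:\sum_ix_i=N\}$. The \emph{input length} is the total binary length of $N$, the
$q_i$ and the parameters of $T$. We call $T$ \emph{rational} if, at arguments in
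$\{0,\ldots,N\}$, its terms have rational values that can be computed exactly in time polynomial
in the input length. We call it \emph{computable} if they can be computed within $\xi$ in time
polynomial in the input length and $\log(1/\xi)$.

The statistics $d$ and $\dr$ and their cyclic versions are rational, convex and of range~$1$.
Pearson's $X^2$ and $\sum_i|x_i-\lambda_i|$ are rational, convex and of range~$0$. The
likelihood-ratio statistic, the power divergences~\cite{cr} of fixed rational index greater than
$-1$, and the probability ordering $-\log\Pr(X=x)$ are computable, convex and of range~$0$. Here
and below we use that logarithms, exponentials of bounded modulus and $\log t!$ can be evaluated
to $P$ places in time polynomial in $P$ and the length of the argument~\cite[Ch.~4]{bz}. For
$\log t!$ one takes Stirling's series if $t>P$ and the product otherwise.

\begin{theorem}[Certified tail function]\label{thm:main}
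Fix $k$. Let $X\sim\Mult(N;\mathbf r)$ with $\mathbf r$ rational and positive, let $T$ be a
rational convex statistic of range $k$, and let $\varepsilon,\eta\in(0,1)$. In time polynomial in
the input length, $1/\varepsilon$ and $\log(1/\eta)$ one can compute a step function $U$ such
that
\begin{equation}\label{eq:U}
	\Pr(T\ge c)\le U(c)\le(1+\varepsilon)\Pr(T\ge c)+\eta\qquad\text{for all }c\in\R .
\end{equation}
If $T$ is only computable, the same holds with $\Pr(T\ge c-\xi)$ on the right, for any given
$\xi\in(0,1)$, and the time is also polynomial in $\log(1/\xi)$.
\end{theorem}

Cumulative counts are not suitable coordinates for the proof. If a small cell lies between two
large ones, the large cells set the range of a cumulative count while the small cell sets its
step, and the ratio can be exponential in the input length. We use the Cartesian
tree~\cite{vuillemin} of the expected counts instead.

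\begin{proof}
We apply Theorem~\ref{thm:thin} with $\delta=\varepsilon/10$ and with $\eta'=\eta/4$ in place of
$\eta$. By~\eqref{eq:Z} we may take $\tau=O(\log(nN/\eta))$.

\emph{Coordinates.} Take as root $o$ a cell with the largest $\lambda_i$. Its two subtrees are
built in the same way from the cells to its left and from the cells to its right. Let $\pa(j)$
be the parent of $j$, and let $I_j$ consist of $j$ and its descendants. Then $I_j$ is an interval
of cells, and
\[
	\lambda_i\le\lambda_j\le\lambda_{\pa(j)}\qquad(j\ne o,\ i\in I_j).
\]
The integer vectors with sum $N$ are parametrised bijectively by the subtree sums
$s_j=\sum_{i\in I_j}x_i$, $j\ne o$:
\[
	x=N\mathbf e_o+\sum_{j\ne o}s_j(\mathbf e_j-\mathbf e_{\pa(j)}).
\]
Thus $\ell=n-1$, $v_j=\mathbf e_j-\mathbf e_{\pa(j)}$ and $\kappa_j=\lambda_j$. We regard $s_j$ as
attached to the tree edge $\{j,\pa(j)\}$. Each count $x_i$ depends only on the variables of the
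at most three edges at $i$.

On $B$ the sum $s_j$ is within $3n\sqrt{\tau\max(\lambda_j,\tau)}$ of $\sum_{i\in I_j}\lambda_i$.
On $\Lambda'$ it is a multiple of $h_j$, and
$h_j\ge\max\{1,\delta\sqrt{\lambda_j/\tau}/(32n)\}$. So on $\Lambda'\cap B$ it lies in an explicit
set with at most
\begin{equation}\label{eq:M}
	M=200\,n^2\tau/\delta
\end{equation}
elements.

\emph{Terms.} Term $i$ has the weight $f_i(x_i)\mathbf 1\{x_i\in W_i\}$ and the value
$\varphi_i(x_i,\ldots,x_{i+k})$. If an argument is outside $\{0,\ldots,N\}$, we set the value to
$0$; some count is then negative, and the product of the weights vanishes. Each term depends on
at most $3(k+1)$ variables.

We merge the terms along the tree. The group $I_j$ is formed by joining term $j$ to the left
subtree and then adding the right subtree. Every group $G$ is an interval, and at most three tree
edges have exactly one end in $G$. Call a cell \emph{split} if its count is used both by a term
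in $G$ and by a term outside $G$. The count of cell $i$ is used only by the terms
$i-k,\ldots,i$, so at most $2k$ cells are split. The edge of a boundary variable either has a
split end or has exactly one end in $G$. Hence $\beta=6k+3$ is admissible in
Lemma~\ref{lem:merge}.

\emph{Size of the weights.} We check that $|\log f_i|$ is polynomially bounded on $W_i$. For a
large cell, $W_i$ contains at most $2N$ integers and has mass at least $\frac12$, and $\log f_i$
varies on it by at most $\theta_i(2w_i+2)=O(\tau)$. For any other cell, $t\le25\tau$ on $W_i$, and
the bound follows from $\log f_i(t)=t\log\lambda_i-\lambda_i-\log t!$. We can therefore replace
the non-zero weights, and the constant $\prod_jh_j/Z$, by dyadic rationals of polynomial length,
each within a factor $e^{\pm\delta/(n+1)}$.

\emph{The bound.} Lemma~\ref{lem:merge}, followed by multiplication by the constant, now gives in
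polynomial time a step function $F$ with
\[
	e^{-\delta}\nu(T\ge c)\le F(c)\le e^{2\delta}\nu(T\ge c).
\]
The subset $\{T<c\}$ of the simplex is convex, so Theorem~\ref{thm:thin} gives
\[
	e^{-2\delta}\Pr(T\ge c)-\eta'\le F(c)\le e^{3\delta}\bigl(\Pr(T\ge c)+\eta'\bigr).
\]
Put $U=(1+3\delta)(F+\eta')$. Then~\eqref{eq:U} follows from
$e^{2\delta}\le1+3\delta\le e^{3\delta}$ and $e^{6\delta}\le1+\varepsilon\le2$.

If $T$ is only computable, replace each value $\varphi_i$ by a rational number in
$[\varphi_i,\varphi_i+\xi/n]$. The rounded statistic need not be convex, but its tail under $\nu$
lies between $\nu(T\ge c)$ and $\nu(T\ge c-\xi)$. Apply Theorem~\ref{thm:thin} to these two
tails.
\end{proof}

\begin{corollary}\label{cor:test}
Let $T$ be a rational convex statistic of fixed range.
\begin{enumerate}
\item[(a)] The test that rejects when $U(T(X))\le\alpha$ has size at most $\alpha$. It rejects
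whenever the exact $p$-value is at most $(\alpha-\eta)/(1+\varepsilon)$.
\item[(b)] If $c$ is rational and $p=\Pr(T\ge c)>0$, a number in $[p,(1+\varepsilon)p]$ can be
computed in time polynomial in the input length (including $c$), $1/\varepsilon$ and $\log(1/p)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from~\eqref{eq:U}, because the exact test has size at most $\alpha$. For (b),
run the algorithm with $\varepsilon/3$ and $\eta=2^{-1},2^{-2},\ldots$ until
$\eta\le\varepsilon U(c)/4$. Since $U(c)\ge p$, this happens at the latest when
$\eta\le\varepsilon p/4$. At that point
$U(c)\le(1+\varepsilon/3)p/(1-\varepsilon/4)\le(1+\varepsilon)p$.
\end{proof}

\begin{remark}
The sampling law need not be the one at which $T$ is centered. So Theorem~\ref{thm:main} also
certifies the power of a test against any rational alternative with positive cells. For fixed $n$
the assumption on the range can be dropped, because $\nu$ has at most $M^{n-1}$ atoms.
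\end{remark}

\subsection{Tables with a fixed number of rows}

Consider tables with $\rho\ge2$ rows, $m\ge2$ columns, positive row totals $R_i$, positive column
totals $C_j$ and grand total $N$. The exact conditional test of independence uses the law
\begin{equation}\label{eq:table}
	\Pr(X=x)=\frac{\prod_iR_i!\prod_jC_j!}{N!\prod_{i,j}x_{ij}!}.
\end{equation}
We consider statistics $T(x)=\sum_j\varphi_j(x_{1j},\ldots,x_{\rho j})$ that extend to convex
functions on the polytope of real tables. Pearson's $X^2$ is a rational example. The
likelihood-ratio statistic is a computable example, and so is $\sum_{i,j}\log x_{ij}!$, which
defines Fisher's exact test in the form of Freeman and Halton~\cite{fh}.

\begin{theorem}[Tables]\label{thm:tables}
For fixed $\rho$, Theorem~\ref{thm:main} and Corollary~\ref{cor:test} hold for these statistics
under the law~\eqref{eq:table}, with $m$ arbitrary and the margins written in binary.
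\end{theorem}

\begin{proof}
Order the margins so that $R_1=\max_iR_i$ and $C_1\le\cdots\le C_m$. Put $n=\rho m$ and
$\lambda_{ij}=R_iC_j/N$, and let $\Lambda$ be the set of integer matrices with the given margins.
The product $\prod\lambda_{ij}^{x_{ij}}$ is constant on $\Lambda$. Hence~\eqref{eq:law} is the
law~\eqref{eq:table}, and comparing the two formulas gives
\[
	Z=\prod_iz(R_i)\prod_jz(C_j)\big/z(N)\ge(e\sqrt N)^{-\rho-m}.
\]
So $\tau$ can be taken polynomial in the input length and $\log(1/\eta)$.

The partial row sums $s_{ij}=x_{i1}+\cdots+x_{ij}$, for $2\le i\le\rho$ and $1\le j<m$,
parametrise $\Lambda$. The corresponding basis vectors are
\[
	v_{ij}=\mathbf e_{ij}-\mathbf e_{i,j+1}-\mathbf e_{1j}+\mathbf e_{1,j+1}.
\]
By the ordering, $\kappa_{ij}=\lambda_{ij}$, and $s_{ij}$ is a sum of counts whose means are at
most $\lambda_{ij}$. So the bound~\eqref{eq:M} holds again. Take one term for each column, with
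the product of its cell weights as weight, and merge the columns from left to right. Column $j$
is determined by the variables $s_{i,j-1}$ and $s_{ij}$, so $\beta=2\rho$ is admissible. The rest
of the proof is unchanged.
\end{proof}

\begin{remark}
Unless $\mathrm P=\mathrm{NP}$, the number of rows cannot be made part of the input. Indeed,
\[
	X^2=N\sum_{i,j}\frac{x_{ij}^2}{R_iC_j}-N\le N(\rho-1),
\]
with equality exactly when every column has a single non-zero entry. Deciding whether such a
table exists contains 3-Partition, which is NP-complete even for polynomially bounded
$N$~\cite{gj}. Every table has probability at least $1/N!$, so~\eqref{eq:U} with
$\eta=1/(2\,N!)$ would decide it.
\end{remark}

\section{Many digits for the discrete total variation}
\label{sec:digits}

Theorem~\ref{thm:main} gives only logarithmically many significant digits in polynomial time. For
$\dr$ one can obtain polynomially many binary places if the cost may be polynomial in $L$. The
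reason is that the generating function of one edge is rational.

\subsection{One coefficient of a rational function}

We need a standard numerical fact about linear recurrences. A complex number is called dyadic if
its real and imaginary parts are dyadic rationals.

\begin{lemma}\label{lem:coef}
Let $A$ and $R$ be polynomials with dyadic complex coefficients, such that $R(0)=1$ and $R$ has no
zero in $|u|<1$. The coefficient $[u^v]\,A(u)/R(u)$ can be computed within $2^{-P}$ in time
polynomial in $P$, $\log(v+2)$ and the total length of the two coefficient lists.
\end{lemma}

\begin{proof}
It suffices to compute coefficients of $1/R$ of index $j\le v$ to polynomially many places. Such a
coefficient is an entry of $C^j$, where $C$ is the companion matrix of the recurrence and has
order $g=\deg R$. The eigenvalues of $C$ have modulus at most $1$. Its Schur form is therefore
dominated entrywise by $I+E$, where $E\ge0$ is strictly upper triangular and $\|E\|\le\|C\|_F$.
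Hence
\[
	\|C^j\|\le\sum_{i<g}\binom ji\|C\|_F^i\le\Gamma:=g(1+v\|C\|_F)^g ,
\]
and $\log\Gamma$ is polynomially bounded. Compute $C^j$ by binary powering, and round to $P'$
places after each of the $O(\log(v+2))$ multiplications. One multiplication turns errors of norm
at most $\epsilon\le1$ into an error of at most $3\Gamma\epsilon+2g2^{-P'}$. So a polynomially
bounded $P'$ suffices.
\end{proof}

\subsection{The algorithm}

\begin{theorem}[Many digits]\label{thm:digits}
Let $X\sim\Mult(N;\mathbf r)$, $r_i=q_i/L$ with positive integers $q_i$, and $V=L\dr$. For integers
$0\le v\le4LN$ and $b\ge1$, the probability $\Pr(V\le v)$ can be computed with error at most
$2^{-b}$ in time polynomial in $L$, $\log N$ and $b$.
\end{theorem}

\begin{proof}
For $x\in\Z^n$ with sum $N$, the numbers $x_i-\lambda_i$ sum to zero, and so
\begin{equation}\label{eq:norms}
	\max_i|x_i-\lambda_i|\le\dr(x)\le2\sum_i|x_i-\lambda_i| .
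\end{equation}
In particular $V\le4LN$, so the range of $v$ is no restriction. Note that $n\le L$, and put
\[
	\tau=b+3+\lceil(n+1)\log(15nN)\rceil .
\]
If $N<\tau$, use the exact recurrence of~\cite[Proposition~2.2]{be}, whose bit cost is polynomial
in $n$, $L$ and $N$. Otherwise put $w=\lceil2\sqrt{\tau N}\rceil$ and $Q=5nw\le15nN$. If
$v\ge2nLw$, then~\eqref{eq:norms} and Hoeffding's inequality give
$\Pr(V>v)\le2ne^{-\tau}\le2^{-b}$, and we output $1$. So assume that $v<2nLw$. By~\eqref{eq:norms}
the set
\[
	\mathcal R=\Bigl\{x\in\Z^n:\ \sum_ix_i=N,\ V(x)\le v\Bigr\}
\]
lies in the box $|x_i-\lambda_i|\le2nw$ and has at most $Q^n$ points.

\emph{Few frequencies.} Write $\chi(y)=\exp(2\pi\mathrm iy)$. Fourier inversion modulo $Q$ gives
\[
	\sum_{j\in\Z}f_i(t+jQ)=\frac1Q\sum_{-Q/2<l\le Q/2}a_i(l)\chi(lt/Q),\qquad
	a_i(l)=\exp\bigl(\lambda_i(\chi(-l/Q)-1)\bigr).
\]
If $|t-\lambda_i|\le2nw$, the terms with $j\ne0$ on the left sum to at most $2e^{-\tau}$
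by~\eqref{eq:bern}. On the right,
\[
	|a_i(l)|=\exp(-2\lambda_i\sin^2(\pi l/Q))\le\exp(-8\lambda_il^2/Q^2).
\]
Since $\lambda_i\ge N/L$, this is at most $e^{-\tau}$ when $|l|>H$, where
\[
	H=\bigl\lceil Q\sqrt{\tau L/N}\bigr\rceil=O(n\tau\sqrt L).
\]
From now on set $a_i(l)=0$ unless $|l|\le H$ and $-Q/2<l\le Q/2$, and put
$\hat f_i(t)=Q^{-1}\sum_la_i(l)\chi(lt/Q)$. Then $|\hat f_i|\le1$, and
$|\hat f_i(t)-f_i(t)|\le3e^{-\tau}$ for $|t-\lambda_i|\le2nw$. With
$S=\sum_{x\in\mathcal R}\prod_i\hat f_i(x_i)$ we obtain from~\eqref{eq:Z} and the choice of $\tau$
\begin{equation}\label{eq:S}
	|S/Z-\Pr(V\le v)|\le3nQ^ne^{-\tau}/Z\le2^{-b-3}.
\end{equation}

\emph{Separation of the edges.} Put $D_i=x_{i+1}-x_i$ and $y(D)=N-\sum_{i=1}^{n-1}(n-i)D_i$. The
integer vectors $x$ with sum $N$ correspond bijectively to the $D\in\Z^{n-1}$ with $n\mid y(D)$,
and then $x_1=y(D)/n$. For frequencies $l_1,\ldots,l_n$ put $\sigma_i=l_{i+1}+\cdots+l_n$, so that
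$\sigma_n=0$ and
\[
	\sum_il_ix_i=\sigma_0\,y(D)/n+\sum_{i=1}^{n-1}\sigma_iD_i .
\]
The indicator of $n\mid y(D)$ is $n^{-1}\sum_{k=0}^{n-1}\chi(ky(D)/n)$. Put
$\theta=(\sigma_0+kQ)/(nQ)$ and $\omega_i=\sigma_i/Q-(n-i)\theta$. Then
\begin{equation}\label{eq:chain}
	S=[u^v]\,\frac1{nQ^n(1-u)}\sum_{k=0}^{n-1}\ \sum_{\sigma_0,\ldots,\sigma_{n-1}}
	\chi(N\theta)\prod_{i=1}^na_i(\sigma_{i-1}-\sigma_i)\prod_{i=1}^{n-1}\Phi_i(u,\omega_i),
\end{equation}
where all $|\sigma_i|\le nH$ and
\[
	\Phi_i(u,\omega)=\sum_{t\in\Z}\chi(\omega t)\,u^{|Lt-N(q_{i+1}-q_i)|}.
\]
Write $N(q_{i+1}-q_i)=Lm_i+\rho_i$ with $0\le\rho_i<L$. Splitting the sum into $t\le m_i$ and
$t>m_i$ gives
\begin{equation}\label{eq:edge}
	\Phi_i(u,\omega)=\frac{\chi(\omega m_i)\,u^{\rho_i}}{1-\chi(-\omega)u^L}
	+\frac{\chi(\omega(m_i+1))\,u^{L-\rho_i}}{1-\chi(\omega)u^L}.
\end{equation}

\emph{Rounding.} In~\eqref{eq:chain} and~\eqref{eq:edge}, replace every non-zero value of $a_i$ and
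every value of $\chi$ by a dyadic complex number of modulus at most $1$ within distance $2^{-P}$.
When the geometric series are expanded, $S$ is $(nQ^n)^{-1}$ times a sum of at most
$n\cdot Q^n\cdot Q^{n-1}$ monomials in these constants, indexed by $k$, $l$ and $D$. Each monomial
has at most $2n+v/L\le Q$ factors. So $S$ changes by at most $Q^n2^{-P}$. This is at most
$2^{-b-3}Z$ for some $P=O(b+n\log(nN))$.

\emph{Evaluation.} There are $O(n^2H)$ pairs $(k,\sigma_0)$; fix one. Then $\omega_i$ depends only
on $\sigma_i$. Let $R_i(u)$ be the product of the denominators in~\eqref{eq:edge} over the
$2nH+1$ values of $\sigma_i$. It is a common denominator for edge $i$, of degree $O(nHL)$. The sum
over $\sigma_1,\ldots,\sigma_{n-1}$ is a sum along a chain. We compute its numerator over
$\prod_iR_i$ exactly, by $O(n)$ products of a vector and a matrix of order $2nH+1$ with polynomial
entries. All degrees and coefficient lengths are polynomially bounded. The denominator
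$(1-u)\prod_iR_i$ has no zero in $|u|<1$, so Lemma~\ref{lem:coef} gives the coefficient of $u^v$ to
any polynomial number of places. Sum over $(k,\sigma_0)$, divide by $nQ^nZ$ with a further error
of at most $2^{-b-1}$ in all, and take the real part. By~\eqref{eq:S} the total error is below
$2^{-b}$.
\end{proof}

\begin{remark}
Let $\alpha\in(0,1)$ be rational, and suppose that the margin
$\Delta=\min_v|\Pr(V>v)-\alpha|$ is positive. Bisection in $v$, with $b$ increased until each
comparison is decided, finds the least $v$ with $\Pr(V>v)\le\alpha$. The exact test rejects if and
only if $V>v$. So its rejection region is found in time polynomial in $L$, $\log N$,
$\log(1/\Delta)$ and the length of $\alpha$.
\end{remark}

\section{Lower bounds}
\label{sec:lower}

\subsection{The exact tail and the critical value}

For $\alpha\in[0,1]$, the exact critical value $c^*(\alpha)$ is the least support point $c$ of
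$\dr$ with $\Pr(\dr\ge c)\le\alpha$, or $+\infty$ if there is none. Hardness is meant under
polynomial-time Turing reductions, with $\mathbf r$, $c$ and $\alpha$ written in binary.

The Subset Sum problem asks whether a subset of the positive integers $a_1,\ldots,a_m$ has sum $t$.
Counting its solutions is $\#\mathrm P$-hard. To see this, encode each edge of a bipartite graph as
a number with two digits $1$ in a large base, so that the solutions are the perfect matchings, and
use~\cite{valiant}. Abboud, Bringmann, Hermelin and Shabtay~\cite{abhs} proved that, under the
strong exponential time hypothesis (SETH), for every $\gamma>0$ there is $\gamma'>0$ such that
Subset Sum cannot be solved in time $O(t^{1-\gamma}2^{\gamma'm})$.

\begin{theorem}[Exact computation]\label{thm:sharpP}
\leavevmode
\begin{enumerate}
\item[(a)] Computing $\Pr(\dr\ge c)$ with error at most $2^{-3n-4}$ is $\#\mathrm P$-hard, even if
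$N\le n$ and $|nr_i-1|\le2^{-n}$ for all $i$.
\item[(b)] Under the same restrictions, computing $c^*(\alpha)$ for a given rational $\alpha$ is
$\#\mathrm P$-hard.
\item[(c)] Under SETH, there is no $\gamma\in(0,1)$ for which $\Pr(\dr\ge c)$ can be computed with
error at most $2^{-3n-4}$ in time $L^{1-\gamma}(nN)^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take an instance of Subset Sum with $a_j\le t\le A:=\sum_ja_j$. For $1\le N\le m$, let
$\mathcal S_N$ be the family of its solutions with $N$ elements. Put $z_j=A+1+a_j$ and
$E=\sum_jz_j$, and let $Q\ge4mE$ be an integer. Take $n=2m+1$ cells, with weight $Q$ in the odd
cells and $Q+z_j$ in cell $2j$. Then $L=nQ+E$ and $4NE<L\le2nQ$.

For an integer $D$, the number $|LD-Nz_j|$ equals $L|D|-Nz_j$ if $D\ge1$, and $L|D|+Nz_j$
otherwise. Hence
\[
	V(x)=L\,d(x)+2NE-2N\sum_j\nu_jz_j ,
\]
where $\nu_j\in\{0,1,2\}$ is the number of neighbours of cell $2j$ with a count smaller than
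$x_{2j}$. Put $t'=N(A+1)+t\le E$ and $v=2NL+2NE-4Nt'$. The equation $V(x)=v$ reads
\[
	L\,(2N-d(x))=4Nt'-2N\sum_j\nu_jz_j .
\]
The right side has modulus at most $4NE<L$, so both sides vanish. Since
\[
	d(x)=2N-x_1-x_n-2\sum_i\min(x_i,x_{i+1}),
\]
no two adjacent cells are occupied. Thus $\nu_j=2$ for $j$ in $J=\{j:x_{2j}\ge1\}$, and $\nu_j=0$
otherwise. It follows that
\[
	|J|(A+1)+\sum_{j\in J}a_j=N(A+1)+t .
\]
This forces $J\in\mathcal S_N$, and $x$ has one observation in each cell $2j$, $j\in J$.
Conversely, every such $x$ has $V(x)=v$. Therefore
\begin{equation}\label{eq:count}
	\Pr(V=v)=\omega\sum_{J\in\mathcal S_N}\prod_{j\in J}\Bigl(1+\frac{z_j}Q\Bigr),\qquad
	\omega=N!\Bigl(\frac QL\Bigr)^N\ge\Bigl(\frac N{2en}\Bigr)^N\ge e^{-2n}\ge2^{-3n}.
\end{equation}
Two tails, each with error at most $2^{-3n-4}$, determine $\Pr(V=v)/\omega$ within $\frac18$.

(a) Take $Q=2^{n+2}mE$. Then $|nr_i-1|\le E/Q\le2^{-n}$. The sum in~\eqref{eq:count} exceeds
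$|\mathcal S_N|$ by at most $2^m\bigl((1+E/Q)^m-1\bigr)\le\frac18$. Rounding gives
$|\mathcal S_N|$, and summing over $N$ counts all solutions.

(b) All tails are multiples of $L^{-N}$. Given $c$, bisection finds the least such multiple
$\alpha_1$ with $c^*(\alpha_1)\le c$, or shows that there is none. If it exists, then
$c^*(\alpha_1)$ is the largest support point not exceeding $c$, and $\alpha_1$ is its tail. So we
learn whether $c$ is a support point and, if it is, its tail. In that case
$c^*(\alpha_1-L^{-N})$ is the next support point or $+\infty$, and its tail is found in the same
way. This yields $\Pr(\dr=c)$ exactly, and the argument of (a) applies with $c=v/L$.

(c) Take $Q=4mE$. Since $A\le mt$, we have $L=O(m^4t)$. By~\eqref{eq:count}, $\Pr(V=v)/\omega$ is
$0$ if $\mathcal S_N$ is empty and at least $1$ otherwise. So the algorithm would solve Subset Sum
in time $t^{1-\gamma}m^{O(1)}$.
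\end{proof}

Under the uniform null the exact law is computable in time polynomial in $n$ and $N$. Part (a) shows
that an exponentially small perturbation of this null already makes the tail hard.

\subsection{Very small $p$-values}

Every positive tail is at least $L^{-N}$. So for $N$ in unary, the parameter $\log(1/p)$ in
Corollary~\ref{cor:test}(b) is bounded by a polynomial in the input length. For $N$ in binary it is
not, and it cannot be omitted.

\begin{theorem}[Large deviations]\label{thm:np}
Fix $\gamma\in(0,1)$. Given $N$, $\mathbf r$ and $c$ in binary, with $p=\Pr(\dr\ge c)>0$, it is
NP-hard to approximate $\log p$ with error at most $N^{1-\gamma}$.
\end{theorem}

\begin{proof}
We reduce from Partition~\cite{gj}: given positive integers $a_1,\ldots,a_m$ with sum $A$, is there
a subset with sum $A/2$? Fix an integer $k\ge\max(8,4/\gamma)$ and put
\[
	u=\frac1{8A},\qquad N=2u^{-k},\qquad c=4Nu,\qquad K=2(m+1)N .
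\]
Take $n=2m+1$ cells, with weight $1$ in the odd cells and $Ka_j$ in cell $2j$. The odd cells have
total probability $\beta=(m+1)/L\le\min\{u,1/(2N)\}$. The sample with all observations in cell $1$
has $\dr\ge N/2\ge c$ by~\eqref{eq:norms}, so $p>0$. For $0<s<s+u<1$, the Kullback--Leibler
divergence of the Bernoulli law with mean $s+u$ from the one with mean $s$ is
\[
	I(s)=\int_0^u\frac{u-t}{(s+t)(1-s-t)}\,dt .
\]

\emph{No partition exists.} Every subset sum, divided by $A$, differs from $\frac12$ by at least
$4u$. Hence every set $S$ of cells has probability $r(S)$ with $|r(S)-\frac12|\ge4u-\beta\ge3u$.
By~\eqref{eq:norms},
\[
	\dr\le2\sum_i|X_i-\lambda_i|=4\max_S\sum_{i\in S}(X_i-\lambda_i).
\]
So $\dr\ge c$ implies $\sum_{i\in S}X_i\ge N(r(S)+u)$ for some $S$. This event is impossible if $S$
is empty or $r(S)+u>1$. Otherwise Chernoff's bound applies with exponent
$I(r(S))\ge2u^2/(1-16u^2)$, the case $r(S)+u=1$ following by continuity. Thus
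\begin{equation}\label{eq:no}
	\log p\le-\frac{2Nu^2}{1-16u^2}+n .
\end{equation}

\emph{A partition exists.} Choose its part $J$ with $|J|\ge m/2$, and let $\epsilon_j=1$ for
$j\in J$ and $\epsilon_j=-1$ otherwise. With probability $(1-\beta)^N\ge\frac12$ all odd cells are
empty. Given this, $Y=\sum_{j\in J}X_{2j}$ has the law $\Bin(N,\frac12)$, and
\[
	\dr=2\sum_j\Bigl|X_{2j}-\frac{N(Ka_j-1)}L\Bigr|
	\ge2\sum_j\epsilon_j\Bigl(X_{2j}-\frac{N(Ka_j-1)}L\Bigr)\ge4\Bigl(Y-\frac N2\Bigr),
\]
because $\sum_j\epsilon_ja_j=0$ and $\sum_j\epsilon_j\ge0$. The number $N/2+Nu$ is an integer, and
$\Pr(Y=N/2+Nu)\ge e^{-NI(1/2)}/(N+1)$. Since $I(\frac12)\le2u^2/(1-4u^2)$,
\begin{equation}\label{eq:yes}
	\log p\ge-\frac{2Nu^2}{1-4u^2}-\log(2N+2).
\end{equation}

The bound in~\eqref{eq:yes} exceeds the bound in~\eqref{eq:no} by at least
$24Nu^4-n-\log(2N+2)$. Here $Nu^4\ge N^{1-4/k}\ge\max(N^{1-\gamma},\sqrt N)$, while $n$ and
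$\log(2N+2)$ are at most $\sqrt N$. So the gap is at least $22N^{1-\gamma}$, and the approximation
decides Partition. For fixed $k$ all numbers have polynomial length.
\end{proof}

\section{Open problems}
\label{sec:open}

\begin{enumerate}
\item \textbf{Smaller exponents.} The blocks in the proof of Theorem~\ref{thm:thin} give a
first-order quadrature rule. Can a rule of higher order, with corrections at the boundary of the
acceptance region, lower the bound~\eqref{eq:M} enough to make the method practical?
\item \textbf{Cumulative statistics.} The Cram\'er--von Mises and Anderson--Darling statistics for
grouped data are convex, so Theorem~\ref{thm:thin} applies to them. They do not have bounded
range. Does Theorem~\ref{thm:main} hold for them under every rational null?
\item \textbf{Many digits for Pearson's statistic.} Theorem~\ref{thm:digits} uses that the DTV is
piecewise linear. For three equal cells and $N=3m$, the sample $(m+a,m+b,m-a-b)$ has
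$X^2=2(a^2+ab+b^2)/m$. So an analogue for $X^2$ would count the representations of a given integer
by a binary quadratic form. Is that problem equivalent to factoring?
\item \textbf{A fixed level.} In Theorem~\ref{thm:sharpP}(b) the level is part of the input. Is the
exact critical value still hard to compute at $\alpha=0.05$?
\end{enumerate}

\section*{Conclusion}

A large sample does not prevent a certified test. For a rational null with positive cells and a
rational convex statistic of bounded range, thinning gives a valid $p$-value with prescribed
relative accuracy in time polynomial in the length of the data, $1/\varepsilon$ and $\log(1/p)$.
The same holds for convex column sums in tables with a fixed number of rows, and for computable
irrational statistics up to a tolerance for ties. For the centered DTV, the cost can instead be
polynomial in the number of digits, if it may also be polynomial in the denominator of the null.
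Under standard complexity assumptions, these two advantages cannot be combined, and the dependence
on $\log(1/p)$ is necessary.

\begin{thebibliography}{99}\small

\bibitem{abhs} A.~Abboud, K.~Bringmann, D.~Hermelin and D.~Shabtay, SETH-based lower bounds for
Subset Sum and Bicriteria Path, \emph{ACM Trans. Algorithms} 18 (2022), article 6.

\bibitem{abraham} L.~Abraham, Fast exact p-values for tests on counts, arXiv:2612.32871 (2026).

\bibitem{bop} J.~Baglivo, D.~Olivier and M.~Pagano, Methods for exact goodness-of-fit tests,
\emph{J. Amer. Statist. Assoc.} 87 (1992), 464--469.

\bibitem{ct} N.~Bani\'c and N.~Elezovi\'c, Comb test: histogram uniformity testing based on discrete
total variation, arXiv:2606.01465 (2026).

\bibitem{gct} N.~Bani\'c and N.~Elezovi\'c, Comb test under a non-uniform null: centered total
variation and phase-blindness, arXiv:2611.34980 (2026).

\bibitem{be} N.~Bani\'c and N.~Elezovi\'c, The exact null distribution of the discrete total
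variation, arXiv:2611.41657 (2026).

\bibitem{barvinok} A.~I.~Barvinok, A polynomial time algorithm for counting integral points in
polyhedra when the dimension is fixed, \emph{Math. Oper. Res.} 19 (1994), 769--779.

\bibitem{bz} R.~P.~Brent and P.~Zimmermann, \emph{Modern Computer Arithmetic}, Cambridge University
Press, 2010.

\bibitem{cr} N.~Cressie and T.~R.~C.~Read, Multinomial goodness-of-fit tests, \emph{J. Roy. Statist.
Soc. B} 46 (1984), 440--464.

\bibitem{dyer} M.~Dyer, Approximate counting by dynamic programming, \emph{Proc. 35th ACM Symposium
on Theory of Computing} (2003), 693--699.

\bibitem{fh} G.~H.~Freeman and J.~H.~Halton, Note on an exact treatment of contingency, goodness of
fit and other problems of significance, \emph{Biometrika} 38 (1951), 141--149.

\bibitem{gj} M.~R.~Garey and D.~S.~Johnson, \emph{Computers and Intractability}, Freeman, 1979.

\bibitem{ggm} I.~J.~Good, T.~N.~Gover and G.~J.~Mitchell, Exact distributions for $X^2$ and for the
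likelihood-ratio statistic for the equiprobable multinomial distribution, \emph{J. Amer. Statist.
Assoc.} 65 (1970), 267--283.

\bibitem{gkm} P.~Gopalan, A.~Klivans and R.~Meka, Polynomial-time approximation schemes for knapsack
and related counting problems using branching programs, arXiv:1008.3187 (2010).

\bibitem{hy} N.~Harms and Y.~Yoshida, Downsampling for testing and learning in product
distributions, arXiv:2007.07449 (2020).

\bibitem{kn} U.~Keich and N.~Nagarajan, A fast and numerically robust method for exact multinomial
goodness-of-fit test, \emph{J. Comput. Graph. Statist.} 15 (2006), 779--802.

\bibitem{levin} B.~Levin, A representation for multinomial cumulative distribution functions,
\emph{Ann. Statist.} 9 (1981), 1123--1126.

\bibitem{mp} C.~R.~Mehta and N.~R.~Patel, A network algorithm for performing Fisher's exact test in
$r\times c$ contingency tables, \emph{J. Amer. Statist. Assoc.} 78 (1983), 427--434.

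\bibitem{ow} E.~Ordentlich and M.~J.~Weinberger, A distribution dependent refinement of Pinsker's
inequality, \emph{IEEE Trans. Inform. Theory} 51 (2005), 1836--1840.

\bibitem{resin} J.~Resin, A simple algorithm for exact multinomial tests, \emph{J. Comput. Graph.
Statist.} 32 (2023), 539--550.

\bibitem{svv} D.~\v Stefankovi\v c, S.~Vempala and E.~Vigoda, A deterministic polynomial-time
approximation scheme for counting knapsack solutions, \emph{SIAM J. Comput.} 41 (2012), 356--366.

\bibitem{valiant} L.~G.~Valiant, The complexity of computing the permanent, \emph{Theoret. Comput.
Sci.} 8 (1979), 189--201.

\bibitem{vuillemin} J.~Vuillemin, A unifying look at data structures, \emph{Comm. ACM} 23 (1980),
229--239.

\end{thebibliography}

\end{document}
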